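# Identification and minimax rates for marginal causal effects under unmeasured confounding in continuous-time event-history analyses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interventions on a treatment intensity when treatment and censoring are driven by a latent process that also affects the outcome, so that the graphical criteria for re-weighting fail. The data are assumed to contain negative-control event processes, whose intensities depend on the latent state but which influence nothing. The outcome is not modelled, and the latent process need not be Markov. We give a necessary and sufficient condition for identification and determine how fast the effect can be estimated. The minimax error is $n^{-1/r+o(1)}$, where $r\ge2$ is computed from the degrees of the two ingredients of the likelihood ratio as polynomials in the control intensities. Root-$n$ estimation is possible exactly when $r=2$, and the weights are then products over control events. The rate is attained without knowing any of the intensities and without an external instrument or a second kind of proxy. Withholding treatment or scaling its intensity can be evaluated at the parametric rate. In contrast, the effect of prescribing a treatment hazard cannot be estimated faster than $n^{-1/3}$ once treatment depends on the latent state.

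## 1. Introduction

Continuous-time marginal structural models describe what would happen if the intensity of a treatment process were changed and censoring were prevented. The interventional law is obtained by re-weighting with a likelihood ratio (Røysland, 2011). Røysland, Ryalen, Nygård and Didelez (2022), hereafter RRND, use local independence graphs (Didelez, 2008) to show that this ratio can be computed from the data when the unmeasured processes are *eliminable* and censoring is independent. A latent health process that affects both treatment and outcome violates their conditions. Registers nevertheless contain many traces of such a process, such as contacts for unrelated complaints or occasional imperfect tests. We ask how much of the causal effect these traces can recover.

Negative controls (Lipsitch et al., 2010) are the basis of proximal causal inference (Miao et al., 2018; Ying et al., 2023). The work closest to ours is that of Ying (2022) on dependent censoring in continuous time. It uses two kinds of proxy, and it assumes completeness conditions and the existence of bridge processes. Other continuous-time approaches rely on a Markov latent state that can be reconstructed from the data (Wendland et al., 2026) or on an instrumental process (Pennig et al., 2026). Intermittently observed processes are treated, under various structural assumptions, by Zhang et al. (2011), Díaz (2026) and Aue et al. (2026). We know of no earlier result giving both necessary and sufficient conditions and optimal rates for latent time-dependent confounding of event histories.

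Our main contribution is a *classification of such problems by a single index*. The likelihood ratio involves one function of the latent state that is integrated over time, and another that is evaluated at the moment of treatment. The effect is identified if and only if both are functions of the control intensities. If their degrees as polynomials in these intensities are $k$ and $k'$, the minimax error is
$$
n^{-1/r+o(1)},\qquad r=\max(k+1,\;k'+2).
$$
The unconfounded case covered by RRND has $k=k'=0$. Every integer $r\ge2$ occurs, and so does $r=\infty$.

Several of our tools are classical. A Cox process determines the law of its random intensity (Last and Penrose, 2017). Our degree-one weights use the identity behind the Poisson estimator of Beskos et al. (2006). Unbiased estimation of polynomial approximations, paired with moment-matching lower bounds, follows Lepski et al. (1999) and Wu and Yang (2016). The main technical step here is to estimate the *exponential* of a nonlinear integral of the intensity from a single sparse realisation, without losing a power of $n$.

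Section 2 introduces control processes and the index $r$. Section 3 constructs the weights, and Section 4 states the main theorem. Section 5 applies it to common models. The proofs are in the appendices.

## Set-Up and Notation

We observe $n$ independent individuals over $[0,1]$. The counting processes $N^x$, $N^c$ and $N^y$ record treatment initiation, censoring and the outcome. The first two jump at most once, at times $\tau$ and $C$, which are infinite if there is no jump.

The *recorded history* consists of the baseline variables and processes seen up to censoring, apart from the controls introduced below. It determines a càdlàg state $H_t$ in a finite set $\mathbb H=\{0,1\}\times\mathbb L$. This state gives the treatment status, which may be 1 at baseline, and the value of a time-varying covariate. At censoring or death, $H$ moves to an additional absorbing state $\dagger$.

The filtration $\mathcal G$ contains the recorded history and all latent variables and processes. Distinct counting processes do not jump together, and $\lambda^x,\lambda^c$ denote $\mathcal G$-intensities. The intervention prevents censoring and replaces $\lambda^x$ by
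$$
\tilde\lambda^x_t=\rho(H_{t-})\,\lambda^x_t+\gamma(H_{t-}),
$$
where $\rho,\gamma\ge0$ are given. This includes never treating ($\rho=\gamma=0$), scaling the treatment intensity ($\gamma=0$) and prescribing a treatment hazard ($\rho=0$).

We assume that the system generating $\mathcal G$ is causally valid in the sense of RRND, so the intervention leaves the baseline law and all other intensities unchanged. The resulting law is $\tilde P$. The target is $\psi=\tilde E(Y)$, where $Y$ indicates an outcome event by time 1. Our upper bounds also hold for any other function $Y\in[0,1]$ of the recorded history.

## 2. Control Processes in Local Independence Models

### 2.1 Latent state and controls

**Definition 1.** Observed counting processes $N^1,\dots,N^d$ are *controls* if, given $\mathcal G_1$, they are independent Poisson processes whose intensity vector $\nu_t=(\nu^1_t,\dots,\nu^d_t)$ is $\mathcal G$-predictable.

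By the factorisation of the likelihood, this holds for nodes of a local independence graph that have no children and do not depend on their own past. Control events may still cluster, because $\nu$ is random.

Let $U$ be a latent càdlàg $\mathcal G$-adapted process in a compact metric space $\mathbb U$, such as a finite set or a cube. We assume
$$
\lambda^x_t=\alpha^x(U_{t-},H_{t-}),\qquad \lambda^c_t=\alpha^c(U_{t-},H_{t-}),\qquad \nu_t=\eta(U_{t-},H_{t-}). \tag{1}
$$
We call $\alpha=(\alpha^x,\alpha^c,\eta)$ the *mechanism*. Its components are continuous, non-negative and zero at $\dagger$. The entries of $\eta$ are positive on $\mathbb U\times\mathbb H$, and $\alpha^x$ vanishes in treated states. For positivity we require $\alpha^x(\cdot,h)>0$ whenever $\gamma(h)>0$.

The graph may thus contain all the edges
$$
N^x\rightleftarrows U\longrightarrow N^y,\qquad N^x\longrightarrow N^y,\qquad U\longrightarrow N^c,\qquad U\longrightarrow N^j\longleftarrow N^x .
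$$
The outcome, the covariates and $U$ may depend on the entire past in $\mathcal G$. The *data* are the recorded history and the control events.

In a causally valid model, replacing a bounded intensity $\lambda$ of $N$ by $\varrho\lambda$, with $\varrho$ bounded and predictable, multiplies the law by $\prod_t\varrho_t^{\Delta N_t}\exp\{-\int(\varrho_t-1)\lambda_t\,dt\}$ (RRND, Proposition 1). Define
$$
\beta=\alpha^c+(1-\rho)\alpha^x,\qquad \theta=\rho+\gamma/\alpha^x,
$$
with $\theta=\rho$ where $\gamma=0$. Applying the formula to censoring and to treatment gives $\psi=E(\Lambda Y)$, where
$$
\Lambda=\chi\;\theta(U_{\tau-},H_{\tau-})^{1(\tau\le1)}\exp\int_0^1\beta(U_t,H_t)\,dt,\qquad \chi=1(C>1)\,e^{-\int_0^1\gamma(H_t)dt}. \tag{2}
$$
In general only the factor $\chi$ is observable.

### 2.2 Example how adjustment for a control can fail

Let $U\in\{0,1\}$ be a non-degenerate baseline variable. Suppose that treatment starts at rate $U$, a single control has rate $1+U$, and nothing else is recorded. The intervention is never to treat.

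One might adjust for the control, using weights based on the treatment intensity given the observed past. While the individual is untreated, this intensity is the filter $\pi_t=P(U=1\mid\text{data up to }t)$, and
$$
d\pi_t=-\pi_t(1-\pi_t)\,dt+\frac{\pi_{t-}(1-\pi_{t-})}{1+\pi_{t-}}\{dN^1_t-(1+\pi_t)\,dt\}.
$$
The last term remains a martingale after re-weighting. The weighted mean of $U$ therefore decreases strictly, although no intervention can change $U$.

Now consider the weight $W=1(\tau>1)\,e^{-1}\,2^{N^1_1}$. It satisfies $E(W\mid U)=e^{-U}e^{-1}e^{1+U}=1$. Doubling the weight at each control event thus restores the law of $U$ exactly. This works because $\beta=\eta-1$ is affine in the control intensity.

### 2.3 The index

Let $\mathcal S_j(h)$ be the space of functions $u\mapsto p\{\eta(u,h)\}$, where $p$ is a polynomial on $\mathbb R^d$ of degree at most $j$.

**Definition 2.** The *degree* of a function $f$ on $\mathbb U\times\mathbb H$ is the least $j\ge0$ such that $f(\cdot,h)\in\mathcal S_j(h)$ for every $h\in\mathbb H$. It is infinite if there is no such $j$. The *index* of the mechanism and the intervention is
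$$
r=\max(\deg\beta+1,\ \deg\theta+2).
$$

If $U$ is a parent of neither $N^x$ nor $N^c$, both degrees are zero and (2) is the usual observable weight.

## 3. Re-weighting through Control Processes

Let $p_t$ and $g_t$ be polynomials on $\mathbb R^d$ whose coefficients are bounded measurable functions of $t$ and the recorded history. Put
$$
\Lambda(p,g)=\chi\;g_\tau(\nu_\tau)^{1(\tau\le1)}\exp\int_0^1p_t(\nu_t)\,dt .
$$
If $r<\infty$, then $\Lambda=\Lambda(p,g)$ for some $p_t=p_{H_{t-}}$ and $g_t=g_{H_{t-}}$ of degrees at most $r-1$ and $r-2$, with $p_\dagger=0$. We seek observable weights whose conditional mean given $\mathcal G_1$ is close to $\Lambda(p,g)$.

### 3.1 Degree one

**Proposition 1.** *Suppose that $p_t(x)=p^0_t+\sum_jp^j_tx_j$ and that $g_t$ has degree zero. Then*
$$
W=\chi\;g_\tau^{1(\tau\le1)}\;e^{\int_0^1p^0_tdt}\prod_{j=1}^d\prod_{t\le1}(1+p^j_t)^{\Delta N^j_t} \tag{3}
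$$
*satisfies $E(W\mid\mathcal G_1)=\Lambda(p,g)$, and $E(W^2\mid\mathcal G_1)$ is bounded.*

When $1+p^j\ge0$, the weight (3) includes an intervention that multiplies $\nu^j$ by $1+p^j$. This does not affect the outcome, since the controls are childless. RRND use the same freedom to randomise censoring. Here it cancels the unobservable exponential in (2).

### 3.2 Higher degrees

Set $\nu_t=0$ for $t\le0$. The dyadic intervals of level $i\ge0$ are $(b2^{-i},(b+1)2^{-i}]$, $b\in\mathbb Z$. Let $\bar\nu_I$ be the average of $\nu$ over $I$, and let $I_i(t)$ be the level-$i$ interval just before the one containing $t$.

Any polynomial $F$ in finitely many averages $\bar\nu_I$, with recorded coefficients, has a conditionally unbiased estimator $\widehat F$. To obtain it, write $F$ in terms of the masses $\int_I\nu^j$ at one sufficiently fine level. Then replace the $a$th power of each mass by the falling factorial $X(X-1)\cdots(X-a+1)$ of the count $X=N^j(I)$.

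For dyadic $I\subset(0,1]$ with halves $I',I''$, let
$$
A_I=\int_Ip_t(\bar\nu_I)\,dt,\qquad D_I=A_{I'}+A_{I''}-A_I,
$$
where the term $-A_I$ is omitted for $I=(0,1]$. If $\tau\le1$, let
$$
G_0=g_\tau(\bar\nu_{I_0(\tau)}),\qquad G_i=g_\tau(\bar\nu_{I_i(\tau)})-g_\tau(\bar\nu_{I_{i-1}(\tau)})\quad(i\ge1).
$$
Otherwise let $G_0=1$ and $G_i=0$ for $i\ge1$. Both families telescope. For paths $\nu$ of finite variation this gives
$$
\Lambda(p,g)=\chi\sum_{i,a}G_i\prod_I\frac{D_I^{a_I}}{a_I!}, \tag{4}
$$
where $a=(a_I)$ runs over the finitely supported families of non-negative integers.

We assign each term the deterministic *size* $s(i,a)=2^{-i}\prod_I\big(|I|^{a_I}/a_I!\big)$. For $0<\varepsilon<1$, define
$$
F_\varepsilon=\sum_{i,a}\Big(1-\frac{\varepsilon}{s(i,a)}\Big)_+G_i\prod_I\frac{D_I^{a_I}}{a_I!},\qquad W_\varepsilon=\chi\,\widehat{F_\varepsilon}. \tag{5}
$$
This sum is finite. Telescoping over levels and discarding terms by a product of scales are familiar from multilevel Monte Carlo (Giles, 2008) and sparse grids (Smolyak, 1963).

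Let $V$ be the total variation of $\nu$ on $(-\infty,1]$. For a constant $B$, we assume:

**(A1)** $E(e^{zV})\le\exp(Be^{Bz})$ for all $z\ge0$.

For large $B$ this holds if $V$ is bounded. It also holds if $(U,H)$ changes only at the events of a counting process with bounded intensity.

**Proposition 2.** *Let $r\ge2$ be an integer, and let $p_t$ and $g_t$ have degrees at most $r-1$ and $r-2$. Under (A1), for every $\delta\in(0,1)$,*
$$
E\,\big|E(W_\varepsilon\mid\mathcal G_1)-\Lambda(p,g)\big|\le K\varepsilon^{1-\delta},\qquad E(W_\varepsilon^2)\le K\varepsilon^{2-r-2\delta}.
$$
*The constant $K$ depends only on $\delta$, $r$, $B$, the mechanism and the bound on the coefficients.*

The exponents have a simple interpretation. Estimating the integral of a polynomial of degree $k$ in $\nu_t$ uses $k$ control events within a window of length $\varepsilon$, which costs variance $\varepsilon^{1-k}$. Evaluating a polynomial of degree $k'$ at the time of treatment allows only one window, and costs $\varepsilon^{-k'}$. Both have bias of order $\varepsilon$. Proposition 2 shows that exponentiation adds no further power of $\varepsilon$.

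## 4. Identifiability and Minimax Rates

To learn an unknown mechanism, the latent states must actually occur. For an integer $m$, we assume:

**(A2)** $E\int_0^11(H_t=h)f(U_t)^2\,dt\ge B^{-1}\|f\|_\infty^2$ for all $h\in\mathbb H$ and $f\in\mathcal S_m(h)$.

For finite $\mathbb U$, it suffices that every pair $(u,h)$ has expected occupation time at least $1/B$.

Let $\mathcal P_\alpha$ be the class of all models with mechanism $\alpha$ that satisfy (A1) and (A2). Its minimax risk is
$$
R_n=\inf_{\hat\psi}\ \sup_{P\in\mathcal P_\alpha}E_P|\hat\psi-\psi(P)|.
$$
We call $\psi$ *identified* if it takes the same value in any two models of $\mathcal P_\alpha$ with the same law of the data.

**Theorem 1.** *Fix a mechanism and an intervention with index $r$. Let $m\ge r-1$ if $r$ is finite, and let $m$ be arbitrary otherwise. For all sufficiently large $B$:*

1. *$\psi$ is identified if and only if, for every $h\in\mathbb H$, both $\beta(\cdot,h)$ and $\theta(\cdot,h)$ are functions of $\eta(\cdot,h)$.*
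2. *If $r=2$, then $cn^{-1/2}\le R_n\le Kn^{-1/2}$.*
3. *If $2<r<\infty$, then $cn^{-1/r}\le R_n\le K_\delta\,n^{-(1-\delta)/r}$ for every $\delta\in(0,1)$.*
4. *If $r=\infty$, then $n^\delta R_n\to\infty$ for every $\delta>0$.*

*The constants are positive and do not depend on $n$. The upper bounds are attained by an estimator that does not use $\alpha$ or $\mathbb U$. It needs only $r$ and two tuning constants, for which any sufficiently large values will do.*

Since the infimum in $R_n$ allows estimators that know the mechanism, such knowledge does not improve the exponent. For finite $\mathbb U$, polynomial interpolation shows that $\psi$ is identified exactly when $r<\infty$.

The estimator uses earlier control events as instruments for later ones. Its tuning constants are $B$ and a level $i_0$. Put $\varepsilon=n^{-1/r}$, and write $I(t)=I_i(t)$ for the level with $\varepsilon/2<2^{-i}\le\varepsilon$. Let $J(t)$ be the level-$i_0$ interval two places before the one containing $t$. With $v(x)$ the vector of monomials of degree at most $r-1$, set $Z_t=\widehat{v(\bar\nu_{J(t)})}$. Define
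$$
\begin{aligned}
S_h(p)&=\int_0^11(H_{t-}=h)\,Z_t\Big[\widehat{p(\bar\nu_{I(t)})}\,dt-dN^c_t-\{1-\rho(h)\}\,dN^x_t\Big],\\
S'_h(g)&=\int_0^11(H_{t-}=h)\,Z_t\Big[\big\{\widehat{g(\bar\nu_{I(t)})}-\rho(h)\big\}\,dN^x_t-\gamma(h)\,dt\Big].
\end{aligned}
$$
Split the sample into two halves.

- On the first half, choose $\check p_h$ and $\check g_h$ to minimise the Euclidean norms of the sample means of $S_h$ and $S'_h$. The polynomials have degrees at most $r-1$ and $r-2$, and coefficients in $[-B,B]$. Where $\gamma(h)=0$, take $\check g_h=\rho(h)$.
- On the second half, let $\hat\psi$ be the sample mean of $YW_\varepsilon$, computed with these polynomials. If $r=2$, use the weight (3) instead.

Theorem 1 also settles when exact weights, the analogue of a proximal bridge function, exist in this model.

**Corollary 1.** *There is a function $W$ of the data with $E(W\mid\mathcal G_1)=\Lambda$ throughout $\mathcal P_\alpha$ and $\sup_{\mathcal P_\alpha}E(W^2)<\infty$ if and only if $r=2$.*

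Indeed, Proposition 1 provides such a weight when $r=2$. Conversely, any such weight gives $R_n=O(n^{-1/2})$.

**Remark 1.** The position of the controls in the graph is essential. Suppose that further recorded processes have known intensities of the form (1), but may be parents of the outcome. All lower bounds, and the failure of identification in part 1, remain valid however informative these processes are about $U$ (Appendix C).

## 5. Application to Common Models

### 5.1 Imperfect readings at informative visits

Let $\mathbb U=\{1,\dots,d\}$. Visits occur at an unknown positive rate $b(u,h)$, and a visit in state $u$ yields the reading $j$ with unknown probability $Q(u,j)>0$. Assume that the visits and readings have no consequences, as with stored samples assayed after follow-up. Visits with reading $j$ then form a control with $\eta_j(u,h)=b(u,h)Q(u,j)$.

If $Q$ is invertible, every function has degree at most one. Never treating and scaling the treatment intensity therefore have $r=2$. Their effects are root-$n$ estimable for any positive visit rates, even though visits and drop-out both depend on the unobserved state.

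Prescribing a positive hazard in a state where $\alpha^x$ depends on $u$ gives $r=3$. In general such an intervention has $r\ge3$, whatever the controls. This bears on the HPV analysis of RRND, which imposes a testing hazard and assumes that disease progression does not trigger tests. Without that assumption, imposing a hazard can be harder than multiplying the existing one by a constant.

### 5.2 Fewer controls than latent states

Let $\mathbb U$ have $M$ elements. For mechanisms outside a Lebesgue null set, $\dim\mathcal S_j(h)=\min\{M,\binom{j+d}{d}\}$. Let $j$ be the least integer with $\binom{j+d}{d}\ge M$. For $M\ge2$, never treating then generically has index $j+1$, and prescribing a hazard has index $j+2$. For $M=6$ the rates, up to $n^{o(1)}$, are as follows.

| Number of controls | Never treat | Prescribed hazard |
|---|---|---|
| 1 | $n^{-1/6}$ | $n^{-1/7}$ |
| 2, 3 or 4 | $n^{-1/3}$ | $n^{-1/4}$ |
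| 5 or more | $n^{-1/2}$ | $n^{-1/3}$ |

### 5.3 Additive and proportional hazards

Let $\mathbb U=[0,1]^q$, and let all intensities in (1) be affine in $u$, as in Aalen's additive model. If the slope matrix of the controls has rank $q$ for each $h$, then $\deg\beta\le1$. Never treating and scaling are thus root-$n$ estimable under a continuous latent confounder. If $\alpha^x(\cdot,h)$ is not constant, its reciprocal is not a polynomial. The effect of prescribing a positive hazard in that state is then identified, but has no polynomial rate.

For proportional hazards, take $\mathbb U=[0,1]$, $\eta=e^u$ and constant $\alpha^c$, with $\alpha^x=e^{bu}$ for the untreated. The effect of never treating is identified for every $b$. Its index is $\max(2,b+1)$ when $b$ is a non-negative integer, and infinite otherwise.

## 6. Conclusions and Discussion

When a latent process is not eliminable, the graph determines which observed processes can serve as controls. The algebraic relation between their intensities and those of treatment and censoring then determines both identifiability and the minimax exponent. The index shows how much is gained by recording another control or by choosing another intervention.

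The results have limits. Controls must influence nothing, including their own recurrence and the treatment decision. Theorem 1 lets the mechanism depend on the recorded past through a finite state, although Propositions 1 and 2 allow arbitrary dependence when the coefficients are given. The lower bounds use short latent episodes, so smoother dynamics may permit faster rates. For $r>2$ we have determined the exponent but not the remaining factor $n^{o(1)}$, and we have not studied the finite-sample behaviour of (5). Adaptation to an unknown index and efficiency when $r=2$ remain open.

## Appendix A. Proofs of Propositions 1 and 2

Throughout the appendices, $K$ and $c$ are positive constants that may change from line to line. They do not depend on $n$, on $\varepsilon$ or on the model within the class.

*Proof of Proposition 1.* For bounded $f$ determined by $\mathcal G_1$, the Poisson generating functional gives
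$$
E\Big\{\prod_t(1+f_t)^{\Delta N^j_t}\,\Big|\,\mathcal G_1\Big\}=\exp\int_0^1 f_t\nu^j_t\,dt .
$$
Apply this with $f=p^j$ and with $f=2p^j+(p^j)^2$, using conditional independence over $j$. ∎

The next lemma is a form of the Fock-space isometry (Bargmann, 1961; Last and Penrose, 2017).

**Lemma 1.** *Let $X$ be a vector of independent Poisson variables with means $x_b$. Put $x^*_b=x_b+\sqrt{x_b}\,\zeta_b$, where the $\zeta_b$ are independent, circularly symmetric complex Gaussian variables with $E^*|\zeta_b|^2=1$. For every real polynomial $F$,*
$$
E\widehat F=F(x)=E^*F(x^*),\qquad E\widehat F^{\,2}=E^*|F(x^*)|^2 .
$$

*Proof.* In one dimension, $(1+y)^X$ is the exponential generating function of the falling factorials of $X$, and
$$
E\{(1+y)^X(1+z)^X\}=e^{x(y+z+yz)}=E^*\exp(yx^*+z\overline{x^*}).
$$
Comparing coefficients gives the identities for monomials and for pairs of monomials. Independence and bilinearity give the general case. ∎

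We also use the bounds
$$
\int_0^1|\bar\nu_{I_i(t)}-\nu_t|\,dt\le2^{1-i}V,\qquad \int_0^1|\bar\nu_{J(t)}-\nu_t|\,dt\le3\cdot2^{-i_0}V. \tag{6}
$$
They hold because the integrands are at most the variation of $\nu$ over windows ending at $t$, of lengths $2^{1-i}$ and $3\cdot2^{-i_0}$.

*Proof of Proposition 2.*

*Step 1 (the expansion).* Let $o_I$ be the oscillation of $\nu$ on $I$, except that $o_{(0,1]}=1$. The polynomials $p_t$ are uniformly Lipschitz on bounded sets, so $|D_I|\le K|I|\,o_I$. The $o_I$ are bounded, and their sum over any one level is at most $1+V$. Hence $\sum_ID_I$ converges absolutely. Its partial sums by level telescope and converge to $\int p_t(\nu_t)dt$ by dominated convergence.

The $G_i$ are bounded. The first integrand in (6) is predictable and $\lambda^x$ is bounded, so
$$
E|G_i|\le K2^{-i}. \tag{7}
$$
Thus $\sum_iG_i$ converges absolutely almost surely. By left-continuity of $\nu$, its sum is $g_\tau(\nu_\tau)^{1(\tau\le1)}$. Expanding each $e^{D_I}$ proves (4).

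*Step 2 (bias).* In (5), a term of size $s$ loses the fraction $\min(1,\varepsilon/s)\le(\varepsilon/s)^{1-\delta}$. Therefore
$$
|\chi F_\varepsilon-\Lambda(p,g)|\le\varepsilon^{1-\delta}\Big(\sum_i2^{i(1-\delta)}|G_i|\Big)\prod_I\sum_{b\ge0}\frac{(|I|^{\delta-1}|D_I|)^b}{(b!)^\delta}.
$$
The numbers $|I|^{\delta-1}|D_I|\le K|I|^\delta o_I$ are bounded, so each inner sum is at most $1+K|I|^\delta o_I$. The product is then at most $Ke^{KV}$.

Hölder's inequality, (A1), (7) and boundedness of $G_i$ give $E(e^{KV}|G_i|)\le K2^{-i(1-\delta/2)}$. The sum over $i$ is therefore finite. Since $E(W_\varepsilon\mid\mathcal G_1)=\chi F_\varepsilon$, the first claim follows.

*Step 3 (an integral representation).* Condition on $\mathcal G_1$. A star denotes evaluation at the complex masses of Lemma 1, taken at a sufficiently fine level, and $\|\cdot\|_q$ denotes the $L^q$ norm under $E^*$. Each $\bar\nu^*_I$ is Gaussian with bounded mean and variance at most $K/|I|$. Averages over disjoint intervals are independent.

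Put $\sigma=(r-2)/2+\delta$ and $w=\sigma+\mathrm iy$. Perron's formula, obtained from the residues at $w=0$ and $w=-1$, states that
$$
(1-1/z)_+=\frac1{2\pi}\int_{\mathbb R}\frac{z^w}{w(w+1)}\,dy\qquad(z>0).
$$
Only indices with $2^{-i}>\varepsilon$ and intervals with $|I|>\varepsilon$ contribute to (5). Restricting to these, absolute convergence gives
$$
F^*_\varepsilon=\frac1{2\pi}\int_{\mathbb R}\frac{\varepsilon^{-w}\,\Phi_w}{w(w+1)}\,dy,\qquad \Phi_w=\Big(\sum_i2^{-iw}G^*_i\Big)\prod_I\phi_w(X_I),
$$
where $X_I=|I|^wD^*_I$ and $\phi_w(z)=\sum_{b\ge0}z^b/(b!)^{1+w}$.

We show below that $\|\Phi_w\|_2\le K$, uniformly in $y$ and $\varepsilon$. Minkowski's inequality and Lemma 1 then give $E(W_\varepsilon^2\mid\mathcal G_1)\le K\varepsilon^{-2\sigma}$, which is the second claim.

*Step 4 (one interval).* Let $I$ have level $i$, and put $q=q_i=4(i+1)^2$. The variable
$$
\xi_I=1+|I|^{1/2}\big(|\bar\nu^*_{I'}|+|\bar\nu^*_{I''}|\big)
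$$
has uniformly sub-Gaussian tails. Since $p_t$ has degree at most $r-1$, and $E^*D_I^*=D_I$ by Lemma 1,
$$
|X_I|\le K|I|^{1/2+\delta}\xi_I^{\,r-1},\qquad |E^*X_I|=|I|^\sigma|D_I|\le K|I|^{1+\delta}. \tag{8}
$$
The coefficients of $\phi_w$ are dominated in modulus by those of $\Psi(z)=\sum_bz^b/(b!)^{r/2}$. As $r/2\ge1$, for $z\ge0$ we have
$$
\Psi(z)\le\Big(\sum_b\frac{z^{2b/r}}{b!}\Big)^{r/2}=\exp\Big(\frac r2\,z^{2/r}\Big).
$$
Expand $|\phi_w(z)|^{2q}$ in powers of $z$ and $\bar z$. The terms of degree at most one are $1+2q\operatorname{Re}z$. For any $\kappa\in(0,1]$, the remaining terms have total modulus at most $\kappa^2\Psi(|z|/\kappa)^{2q}$.

Choose $\kappa=\min(1,\,q^{r/2}|I|^{1/2+\delta})$. The numbers $q_i^{r/2}2^{-i(1/2+\delta)}$ are bounded, so (8) gives $|X_I|/\kappa\le Kq^{-r/2}\xi_I^{\,r-1}$. Consequently
$$
\Psi(|X_I|/\kappa)^{2q}\le\exp\big(K\xi_I^{\,2-2/r}\big).
$$
The right-hand side has bounded expectation, because $2-2/r<2$. Combining these estimates,
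$$
E^*|\phi_w(X_I)|^{2q}\le1+2q\,|E^*X_I|+K\kappa^2\le1+Kq^r|I|^{1+\delta}. \tag{9}
$$

*Step 5 (all intervals).* The $2^i$ variables $X_I$ of level $i$ are independent. By (9),
$$
\Big\|\prod_{|I|=2^{-i}}\phi_w(X_I)\Big\|_{2q_i}\le\exp\big(Kq_i^r\,2^{-i\delta}\big),
$$
and the product of these bounds over all $i$ is finite.

Since $g_\tau$ has degree at most $r-2$, we have $\|G_i^*\|_4\le K2^{i(r-2)/2}$. Hence $\|\sum_i2^{-iw}G_i^*\|_4\le K\sum_i2^{-i\delta}<\infty$. Finally $\tfrac14+\sum_i(2q_i)^{-1}\le\tfrac12$, so Hölder's inequality gives $\|\Phi_w\|_2\le K$. ∎

## Appendix B. Proof of Theorem 1: Identification and Upper Bounds

*Sufficiency in part 1.* Because $\mathbb U$ is compact, a continuous function that is constant on the fibres of $\eta(\cdot,h)$ is a continuous function of $\eta(\cdot,h)$. By the Stone–Weierstrass theorem, $\Lambda$ is then a uniform limit of variables $\Lambda(p,g)$, with polynomials that are the same throughout $\mathcal P_\alpha$. By Proposition 2, $E\{Y\Lambda(p,g)\}=\lim_{\varepsilon\to0}E(YW_\varepsilon)$ is determined by the law of the data. Hence so is $\psi$.

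*Upper bounds.* Let $r<\infty$. Take $B$ large enough to bound the coefficients of polynomials $p_h$ and $g_h$ representing $\beta$ and $\theta$. We may assume that $\varepsilon\le2^{-i_0}$, since the remaining finitely many $n$ can be absorbed into the constants.

*Step 1 (the moment equations).* Put $z_t=v(\bar\nu_{J(t)})$, and define
$$
\begin{aligned}
M_h(p)&=E\int_0^11(H_t=h)\,z_t\{p(\nu_t)-\beta(U_t,h)\}\,dt,\\
M'_h(g)&=E\int_0^11(H_t=h)\,z_t\,\alpha^x(U_t,h)\{g(\nu_t)-\theta(U_t,h)\}\,dt .
\end{aligned}
$$
The intervals $J(t)$ and $I(t)$ are disjoint. Conditioning on $\mathcal G_1$ therefore replaces $Z_t$ by $z_t$ and removes the hats in $S_h$ and $S_h'$. The resulting integrands are predictable, so $N^x$ and $N^c$ may be replaced by their compensators. With (6), this gives
$$
ES_h(p)=M_h(p)+O(\varepsilon),\qquad ES'_h(g)=M'_h(g)+O(\varepsilon).
$$

By Lemma 1, the estimators of $p(\bar\nu_{I(t)})$ and $g(\bar\nu_{I(t)})$ have conditional second moments at most $K\varepsilon^{1-r}$ and $K\varepsilon^{2-r}$. On each of the $2^{i_0}$ intervals of level $i_0$, the vector $Z_t$ is constant and has bounded conditional second moment. It is also conditionally independent of all these estimators.

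On such an interval, the $dt$ integral in $S_h$ is $Z_t$ times a sum of $O(1/\varepsilon)$ conditionally independent estimators. Each has bounded mean and a coefficient of at most $\varepsilon$. The statistic $S_h'$ contains at most one estimator of $g(\bar\nu_{I(t)})$. Both statistics thus have second moments at most $K\varepsilon^{2-r}$.

Since $n=\varepsilon^{-r}$, their sample means have standard deviations $O(\varepsilon)$. They are affine in finitely many bounded coefficients, so their maximal deviations from $M_h$ and $M_h'$ have expectation $O(\varepsilon)$. As $M_h(p_h)=0$ and $M_h'(g_h)=0$, the minimisers satisfy
$$
E|M_h(\check p_h)|+E|M'_h(\check g_h)|\le K\varepsilon. \tag{10}
$$

*Step 2 (earlier control events are strong instruments).* Fix the first half of the sample, and let
$$
f=\check p_h\{\eta(\cdot,h)\}-\beta(\cdot,h)\in\mathcal S_{r-1}(h).
$$
This space is finite-dimensional, so $f=b^\top v\{\eta(\cdot,h)\}$ for a vector with $|b|\le K_1\|f\|_\infty$. By (A2) and (6),
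$$
\begin{aligned}
b^\top M_h(\check p_h)&=E\int_0^11(H_t=h)\Big[f(U_t)^2+f(U_t)\,b^\top\{z_t-v(\nu_t)\}\Big]dt\\
&\ge(B^{-1}-K_22^{-i_0})\,\|f\|_\infty^2 .
\end{aligned}
$$
Neither $K_1$ nor $K_2$ depends on $i_0$. For $i_0$ large enough, it follows that $\|f\|_\infty\le2BK_1|M_h(\check p_h)|$.

Where $\gamma(h)>0$, the function $\alpha^x(\cdot,h)$ is bounded above and away from zero. The same argument then applies to $\check g_h\{\eta(\cdot,h)\}-\theta(\cdot,h)$. With (10), we obtain
$$
E|\Lambda(\check p,\check g)-\Lambda|\le K\varepsilon
$$
for an individual in the second half of the sample.

*Step 3 (the weighted mean).* Apply Proposition 2 conditionally on the first half. Adding the sampling error, the bias and the error from Step 2 gives
$$
E|\hat\psi-\psi|\le K\big(n^{-1/2}\varepsilon^{1-r/2-\delta}+\varepsilon^{1-\delta}+\varepsilon\big)\le Kn^{-(1-\delta)/r}.
$$
For $r=2$, Proposition 1 replaces the first two terms by $n^{-1/2}$. ∎

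## Appendix C. Proof of Theorem 1: Lower Bounds and Non-identification

We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If the laws of one observation under models $P_+$ and $P_-$ have chi-squared divergence at most $K/n$, then $R_n\ge c\,|\psi(P_+)-\psi(P_-)|$.

*Step 1 (a pair of models).* Let $f$ be $\beta$ or $\theta$, and let $j$ be an integer with $1\le j\le\deg f$. Choose $h$ such that $f(\cdot,h)\notin\mathcal S_{j-1}(h)$. We omit this $h$ from function arguments below.

Point evaluations span the dual of a finite-dimensional function space. There is therefore a finitely supported signed measure $\mu$ on $\mathbb U$ with
$$
|\mu|(\mathbb U)=1,\qquad \int f\,d\mu\ne0,\qquad \int f'\,d\mu=0\quad\text{for all }f'\in\mathcal S_{j-1}(h). \tag{11}
$$
In particular, $\mu(\mathbb U)=0$.

Fix $u_0\in\mathbb U$. Choose a finite set $\mathbb U_0\ni u_0$ on which no non-zero element of any $\mathcal S_m(h')$ vanishes identically. Let $0<\ell\le1/4$. The covariate part of $H$ is kept constant, and each individual belongs to one of two equally likely latent types.

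- *Background.* The pair $(U_0,H_0)$ is uniform on $\mathbb U_0\times\mathbb H$. The process $U$ is constant until time $1/2$ and equals $u_0$ from then on.
- *Episodic.* Here $H_0=h$. Latent baseline variables $u\sim|\mu|$ and $s\sim\mathrm{Unif}(0,1/4)$ are drawn independently. We set $U_t=u$ for $s\le t<\min(s+\ell,\tau)$, and $U_t=u_0$ otherwise.

Treatment, censoring and the controls follow (1). The variation $V$ is bounded, and the background type ensures (A2). Both assumptions therefore hold for all large $B$, whatever $j$, $\mu$ and $\ell$ are.

The outcome cannot occur before time $1/2$. Under $P_\pm$, in the absence of censoring, it occurs with probability $1/2\pm\Delta$, at a uniform time in $(1/2,1]$. Here $\Delta$ is $\mathcal G_{1/2}$-measurable with $|\Delta|\le1/4$, so the outcome has a bounded intensity. Writing $\Lambda_{1/2}$ for (2) with horizon $1/2$, we have
$$
\psi(P_+)-\psi(P_-)=2E(\Lambda_{1/2}\,\Delta). \tag{12}
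$$

Let $O$ consist of the data up to time $1/2$ and the uncensored outcome indicator. The full data can be generated from $O$ by the same randomisation in both models. It is thus enough to bound the divergence between the laws of $O$.

Using only the background type and $\Delta=n^{-1/2}/4$ gives $R_n\ge cn^{-1/2}$ for every mechanism. In the remaining steps, $\Delta=0$ for the background type.

*Step 2 (likelihood ratios of episodes).* For an interval $I$, let $L_{u,I}$ be the likelihood ratio of the control events when their intensity on $I$ is $\eta(u)$ instead of $\eta(u_0)$. Let $E_0$ denote expectation under the latter law. The Poisson generating functional gives
$$
E_0(L_{u,I}L_{u',I'})=\exp\{|I\cap I'|\,k(u,u')\},\qquad k(u,u')=\sum_{b=1}^d\frac{\{\eta_b(u)-\eta_b(u_0)\}\{\eta_b(u')-\eta_b(u_0)\}}{\eta_b(u_0)}.
$$
Put $L_I=\sum_u\mu(u)L_{u,I}$. The function $k(\cdot,u')^a$ belongs to $\mathcal S_a(h)$. By (11), the powers $a<j$ in the exponential series therefore cancel, and
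$$
|E_0(L_IL_{I'})|\le K\,|I\cap I'|^{\,j}. \tag{13}
$$

*Step 3 (the case $f=\beta$).* Let $\mathcal E$ be the event that neither treatment initiation nor censoring occurs in $(0,1/2]$. For the episodic type, its conditional probability $P(\mathcal E\mid u,s)$ is bounded away from zero. For a small constant $c_0$, put
$$
\Delta=c_0\,\frac{\operatorname{sgn}\mu(u)\,1_{\mathcal E}}{P(\mathcal E\mid u,s)} .
$$
By (12),
$$
\psi(P_+)-\psi(P_-)=c_0\,e^{\{\beta(u_0)-\gamma\}/2}\sum_u\mu(u)\,e^{\ell\{\beta(u)-\beta(u_0)\}}.
$$
By (11), this has modulus at least $c\ell$ for small $\ell$.

The laws of $O$ differ only on $\mathcal E\cap\{H_0=h\}$. There we take densities with respect to the Poisson law with intensity $\eta(u_0)$, and counting measure for the outcome indicator. Both densities are bounded below, because of the background individuals with $U_0=u_0$. Their difference is $\pm4c_0\int_0^{1/4}L_{(s,s+\ell]}\,ds$.

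Two episodes overlap only if their starting times differ by less than $\ell$. By (13), the chi-squared divergence is therefore at most $K\ell^{\,j+1}$. Taking $\ell=cn^{-1/(j+1)}$ yields
$$
R_n\ge cn^{-1/(j+1)}\qquad(1\le j\le\deg\beta). \tag{14}
$$

*Step 4 (the case $f=\theta$).* Now $\theta(\cdot,h)$ is not constant, so $\gamma(h)>0$ and $\alpha^x(\cdot,h)$ is bounded away from zero. Let $\mathcal E=\{s<\tau<s+\ell,\ C>1/2\}$. For the episodic type, write
$$
P(\tau\in dt,\ C>1/2\mid u,s)=\varpi(t\mid u,s)\,dt .
$$
This density is bounded away from zero for $t\in(s,s+\ell)$. Put
$$
\Delta=c_0\,\frac{\operatorname{sgn}\mu(u)\,1_{\mathcal E}}{\varpi(\tau\mid u,s)} .
$$
On $\mathcal E$ we have $\Lambda_{1/2}=\theta(u)\,e_0(\tau)\{1+O(\ell)\}$. Here $e_0(\tau)$ is the exponential factor for the path $U\equiv u_0$, which is bounded above and away from zero. Hence
$$
\psi(P_+)-\psi(P_-)=4c_0\int_0^{1/4}\!\!\int_s^{s+\ell}e_0(t)\Big\{\int\theta\,d\mu+O(\ell)\Big\}\,dt\,ds,
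$$
which again has modulus at least $c\ell$ for small $\ell$.

The laws of $O$ differ only on $\{H_0=h,\ \tau<1/2<C\}$. Use Lebesgue measure for $\tau$ and, given $\tau$, the Poisson law with intensity $\eta(u_0,H_{t-})$ for the controls. The background type again bounds both densities from below. At $\tau=t$, their difference is
$$
\pm4c_0\int_{(t-\ell,t)\cap(0,1/4)}L_{(s,t]}\,ds .
$$
By (13), its second moment is at most $K\ell^{\,j+2}$, so the divergence is at most $K\ell^{\,j+2}$. Taking $\ell=cn^{-1/(j+2)}$ yields
$$
R_n\ge cn^{-1/(j+2)}\qquad(1\le j\le\deg\theta). \tag{15}
$$

*Step 5 (conclusion).* The bounds (14), (15) and $R_n\ge cn^{-1/2}$ give the lower bounds in parts 2 and 3. If $r=\infty$, one of (14) and (15) holds for every $j$, which proves part 4.

For necessity in part 1, suppose that $\eta(u,h)=\eta(u',h)$ but $f(u,h)\ne f(u',h)$, where $f$ is $\beta$ or $\theta$. Take $\mu=(\delta_u-\delta_{u'})/2$. Then $L_I=0$ for every $I$, so $P_+$ and $P_-$ give the same law of the data. By Step 3 or Step 4, $\psi(P_+)\ne\psi(P_-)$ for small $\ell$.

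For Remark 1, add to $\mathcal E$, and to the event defining $\varpi$, the requirement that none of the further processes jumps by time $1/2$. The denominators in $\Delta$ and the background densities remain bounded away from zero. The formulas for the difference in $\psi$ and for the difference in densities are unchanged. ∎
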